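# BILLINGSLEY'S THEOREM IN Φ-VARIATION FOR STRONG MIXING SEQUENCES WITH SUMMABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Consider a strictly stationary strong mixing sequence with a continuous marginal distribution, mixing coefficient $\alpha(n)$ and empirical process $Y_n$. Billingsley's theorem on the weak convergence of $Y_n$ in $D[0,1]$ was obtained by Yoshihara [18] for $\alpha(n)=O(n^{-3-\delta})$, and by Rio [14] for $\alpha(n)=O(n^{-1-\delta})$. For independent variables the convergence is known to hold in the stronger $p$-variation norms, $p>2$ (Dudley [6], Huang and Dudley [7]). We prove that, if $\sum\alpha(n)<\infty$, then $Y_n$ converges in $\Phi$-variation whenever
$$\Phi(x)=o\big(x^2/\log\log(1/x)\big)\qquad(x\to0),$$
and in particular in $p$-variation for every $p>2$. Here $o$ cannot be replaced by $O$, and no non-summable monotone bound on $\alpha(n)$ is sufficient (Section 4). Under the same mixing condition we also bound the $p$-variation of $Y_n$ for $p\le2$, and prove a uniform central limit theorem over functions of bounded $p$-variation, $p<2$ (Section 5).

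**1. The main result.** Throughout, $\{x_j,-\infty<j<\infty\}$ is a strictly stationary real sequence, and $x_0$ has a continuous distribution function $F$. We write $\mathfrak M_a^b$ for the σ-algebra generated by $x_j$, $a\le j\le b$, and
$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathfrak M_{-\infty}^0,\ B\in\mathfrak M_n^\infty\}.$$
The sequence is strong mixing (s.m.) if $\alpha(n)\to0$. With $x_i^*=F(x_i)$ and $g_t(x)=1\{x\le t\}-t$, the empirical process is
$$Y_n(t)=n^{-1/2}\sum_{i=1}^n g_t(x_i^*),\qquad 0\le t\le1. \tag{1}$$

A *gauge* is a continuous nondecreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. The $\Phi$-variation of a function $f$ on $[0,1]$ is
$$v_\Phi(f)=\sup\sum_j\Phi(|f(t_j)-f(t_{j-1})|),$$
the supremum being over all partitions $0=t_0<\dots<t_k=1$. For $\Phi(x)=x^p$ we write $v_p$. We also put $\|f\|=\sup|f|$. Let $L(x)=\log\log(e^e+1/x)$, and define the gauge
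$$\Psi(x)=x^2/L(x)\quad(0<x\le1),\qquad \Psi(x)=\Psi(1)\quad(x>1). \tag{2}$$
Taylor [16] showed that $\Psi$ is the critical gauge for Brownian paths. Only its behavior near $0$ is important.

Billingsley ([1], Theorem 22.1) proved the weak convergence of $Y_n$ for φ-mixing sequences. For s.m. sequences with $\alpha(n)=O(n^{-a})$, it was proved for $a>3$ by Yoshihara [18], for $a>1+\sqrt2$ by Shao and Yu [15], and for $a>1$ by Rio ([14], Theorem 7.2). These results concern the uniform distance.

Variation norms are much stronger. They matter because many statistical functionals are Fréchet differentiable for them but not for the uniform norm [6]. For independent variables, Dudley [6] showed that $v_p(Y_n)$ is bounded in probability for $p>2$, Huang and Dudley [7] found the speed of convergence in these norms, and Qian [12] determined the order of $v_p(Y_n)$ for $p\le2$.

The closest results for dependent variables concern classes of test functions. Radulović and Wegkamp [13] extended Rio's theorem to functions of bounded total variation. Bracketing theorems reach larger classes, but they assume absolute regularity (Doukhan, Massart and Rio [5]) or a geometric rate for $\alpha(n)$ (Dedecker, Kroll, Merlevède and Wendler [3]). The following theorem reaches Taylor's gauge under summability alone.

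**Theorem 1.** *Let $\{x_j\}$ be strictly stationary with continuous $F$, and assume that*
$$\Lambda=1+16\sum_{n=1}^\infty\alpha(n)<\infty. \tag{3}$$

(i) *There is a constant $K$, depending only on $\Lambda$, such that $Ev_\Psi(Y_n)\le K$ for all $n$.*

(ii) *$Y_n$ converges weakly in $D[0,1]$ to a centered Gaussian random function $Y$ with continuous paths and*
$$EY(s)Y(t)=\sum_{k=-\infty}^{\infty}Eg_s(x_0^*)g_t(x_k^*). \tag{4}$$
*The series is absolutely convergent, and $Ev_\Psi(Y)\le K$.*

(iii) *There is a probability space carrying copies $Y_n'$ of $Y_n$ and $Y'$ of $Y$ such that $\|Y_n'-Y'\|\to0$ a.s. and*
$$v_\Phi\big(\lambda(Y_n'-Y')\big)\to0\quad\text{in probability} \tag{5}$$
*for every $\lambda>0$ and every gauge with $\Phi(x)=o(\Psi(x))$ as $x\to0$.*

For convex $\Phi$, part (iii) is convergence in the norm $\|f\|+\inf\{c>0:v_\Phi(f/c)\le1\}$. The main assertions are (i) and (iii). Part (ii), which contains Theorem 1 of [18], is obtained on the way.

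**2. Lemmas.** We assume (3) in this section and the next. The letter $K$ stands for positive constants which depend at most on $\Lambda$ and may change from line to line. Put
$$\varepsilon(q)=q\sum_{j=0}^\infty2^{3j/4}\alpha(2^jq).$$
Since $\alpha$ is nonincreasing,
$$\sum_{i=0}^\infty\varepsilon(2^i)=\sum_{i,j\ge0}2^{-j/4}\,2^{i+j}\alpha(2^{i+j})\le K. \tag{6}$$

The first lemma is known, up to the value of the constant (cf. Dehling and Philipp [4]).

**Lemma 1.** *Let $\xi$ and $\eta$ be random vectors in $R^N$ with Euclidean norms at most $c_1$ and $c_2$, measurable with respect to $\mathfrak M_{-\infty}^k$ and $\mathfrak M_{k+n}^\infty$. Then*
$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le8c_1c_2\alpha(n).$$

**Proof.** By approximation we may assume that $\xi$ and $\eta$ are constant on the sets of finite partitions $\{A_i\}$ and $\{B_j\}$. Put $m_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$. Then $|\sum m_{ij}s_it_j|\le4\alpha(n)$ for all signs $s_i,t_j$. By Grothendieck's inequality, replacing the products $s_it_j$ by inner products of vectors in the unit ball multiplies this bound by a constant less than $2$ (see [9]). ∎

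Next we change the scale of the unit interval. Devices of this kind are used in [14], Chapter 7. We write $|I|$ for the length of an interval and $|B|$ for the cardinality of a finite set.

**Lemma 2.** *There is an increasing homeomorphism $H$ of $[0,1]$ such that the variables $u_i=H(x_i^*)$, with law $\mu$, satisfy*
$$\mu(I)\le\Lambda|I|,\qquad \operatorname{Var}\sum_{i\in B}1_I(u_i)\le\Lambda|B||I| \tag{7}$$
*for all intervals $I$ and finite sets $B$ of integers.*

**Proof.** Let $c_k(J)=|\operatorname{Cov}(1_J(x_0^*),1_J(x_k^*))|$. Let $w_k(t)$ be the supremum of $\sum_Jc_k(J)$ over finite families of disjoint intervals in $(0,t]$. Lemma 1, applied to $(\pm1_J(x_0^*))_J$ and $(1_J(x_k^*))_J$ with suitable signs, gives $w_k\le8\alpha(k)$. For $s<t$,
$$c_k((s,t])\le w_k(t)-w_k(s)\le2(t-s).$$
The first inequality is immediate. The second follows from $c_k(J)\le c_k(J\cap(0,s])+2|J\cap(s,t]|$ for $J\subset(0,t]$.

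Hence $w(t)=t+2\sum_{k\ge1}w_k(t)$ is continuous and strictly increasing, with $w(0)=0$ and $w(1)\le\Lambda$. For $J=(s,t]$, both $|J|$ and $|B|^{-1}\operatorname{Var}\sum_{i\in B}1_J(x_i^*)$ are at most $w(t)-w(s)$. Take $H=w/w(1)$. ∎

The following inequality is of Fuk–Nagaev type (cf. [14], Chapter 6). Its essential feature is that the term containing the mixing coefficient does not depend on the number $N$ of coordinates.

**Lemma 3.** *Let $q\ge1$ and $d$ be integers, and let $\mathcal I$ be a set of $N$ indices. For $0\le b<m$, let $\xi_b=(\xi_b(I))_{I\in\mathcal I}$ be measurable with respect to $\mathfrak M_{d+2bq+1}^{d+(2b+1)q}$, with*
$$|\xi_b(I)|\le1,\qquad\sum_I|\xi_b(I)|\le A.$$
*Put $T(I)=\sum_b\xi_b(I)$. Suppose that $\rho\ge4$ and*
$$|ET(I)|+\sum_bE\xi_b(I)^2\le\rho/2\quad\text{for every }I. \tag{8}$$
*Then*
$$E\sum_I\frac{|T(I)|}{\rho}1\{|T(I)|>\rho\}\le2Ne^{-\rho/4}+K\rho^{-3/2}Am\,\frac{\varepsilon(q)}q. \tag{9}$$

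**Proof.** It suffices to treat the events $T(I)>\rho$, since $\xi_b$ may be replaced by $-\xi_b$. Let $\mathfrak G_b=\mathfrak M_{-\infty}^{d+(2b+1)q}$ for all integers $b$, and let $\eta_b(I)=e^{\xi_b(I)}-1$. Coordinatewise, $|\eta_b|\le2|\xi_b|$ and $\eta_b\le\xi_b+\xi_b^2$. Define
$$G_{b,l}=E(\eta_b\mid\mathfrak G_{b-l})-E\eta_b,\qquad C=\sum_bG_{b,1},\qquad U=T-\sum_bE(\eta_b\mid\mathfrak G_{b-1}).$$
Successive conditioning and the inequality $1+x\le e^x$ give $Ee^{U(I)}\le1$. By (8), $T\le U+C+\rho/2$. So $T>\rho$ implies $T\le4\max(U,C)$. As $u/c\le e^{u-c}$ for $u\ge c\ge1$, we obtain
$$\frac T\rho1\{T>\rho\}\le e^{U-\rho/4}+\Big(\frac{4|C|}\rho\Big)^{3/2}.$$
It remains to show that
$$E\sum_I|C(I)|^{3/2}\le KAm\,\varepsilon(q)/q. \tag{10}$$

Write $|\cdot|_1$ and $|\cdot|_2$ for the $\ell^1$ and Euclidean norms on $R^{\mathcal I}$. We have $|G_{b,l}|_1\le4A$ and $|\eta_b|_2\le2\sqrt A$. The time gap between $\mathfrak G_{b-l}$ and $\eta_b$ is at least $lq$. Lemma 1, applied to $G_{b,l}/|G_{b,l}|_2$ (read as $0$ if $G_{b,l}=0$) and $\eta_b$, gives $E|G_{b,l}|_2\le16\sqrt A\,\alpha(lq)$. By the Cauchy–Schwarz inequality,
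$$E\sum_I|G_{b,l}(I)|^{3/2}\le E\big(|G_{b,l}|_1^{1/2}|G_{b,l}|_2\big)\le32A\alpha(lq). \tag{11}$$

We now telescope over dyadic lags (cf. [11]). By (11),
$$G_{b,1}=\sum_{j\ge0}(G_{b,2^j}-G_{b,2^{j+1}})\quad\text{in }L^{3/2}.$$
Fix $l=2^j$ and put $W_b=G_{b,l}-G_{b,2l}$. This vector is $\mathfrak G_{b-l}$-measurable, and $E(W_b\mid\mathfrak G_{b-2l})=0$. Thus the $W_b$ are martingale differences along each residue class modulo $l$.

For martingale differences, $E|\sum W_b(I)|^{3/2}\le2\sum E|W_b(I)|^{3/2}$ (von Bahr and Esseen [17]). Adding the $l$ classes costs a factor $l^{1/2}$, so (11) gives
$$E\sum_I\Big|\sum_bW_b(I)\Big|^{3/2}\le KAm\,2^{j/2}\alpha(2^jq).$$
By the inequalities of Minkowski and Hölder,
$$E\sum_I|C(I)|^{3/2}\le KAm\Big(\sum_j\{2^{j/2}\alpha(2^jq)\}^{2/3}\Big)^{3/2}\le KAm\sum_j2^{3j/4}\alpha(2^jq).$$
This is (10). ∎

For a finite set $B$ of integers, define the measures
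$$\nu_B=\sum_{i\in B}\delta_{u_i},\qquad S_B=\nu_B-|B|\mu.$$
We write $S_B(t)=S_B((0,t])$ and $S_n=S_{\{1,\dots,n\}}$. Then
$$S_n(H(t))=\sqrt n\,Y_n(t). \tag{12}$$

The next lemma counts large increments. Its proof applies the adaptive truncation of Ossiander [10] to blocks, as is done in [5]. Lemma 3 replaces the coupling used in [5], which is not available for s.m. sequences.

**Lemma 4.** *Let $1\le q\le n$ be an integer, let $r\ge4$, and let $\ell$ be a negative power of $2$ such that*
$$\Lambda\ell\le1/2,\qquad16\Lambda n\ell\le rq^2. \tag{13}$$
*Let $\mathcal N$ be the largest number of disjoint intervals $J=(t,t']$ with $|J|\le\ell$ and $|S_n(J)|>250\,rq$. Then*
$$E\mathcal N\le K\big\{\ell^{-1}e^{-r/4}+r^{-3/2}nq^{-2}\varepsilon(q)\big\}. \tag{14}$$

**Proof.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last of which may be shorter. We treat the odd and the even blocks separately. Each of these two families has $m\le n/q$ members and is placed as Lemma 3 requires. Below, $\sum_B$ runs over one family. We discard the null event that some $u_i$ is a dyadic rational.

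*Step 1: a decomposition.* The *cells of level* $s\ge0$ are the dyadic intervals $[a,a')$ of length $\ell2^{-s}$. For $t<1$, let $I_s(t)$ be the cell of level $s$ containing $t$, and let $\pi_st$ be its left endpoint. Put $\pi_s1=1$, and set
$$a_s=q2^{-s/2},\qquad\gamma=\Lambda\ell/q.$$
For a cell $I$ of level $s$, (7), (13) and Chebyshev's inequality give
$$|B|\mu(I)\le a_s/2,\qquad ES_B(I)^2\le\gamma a_s^2,\qquad P(\nu_B(I)>a_s)\le4\gamma. \tag{15}$$

Every cell of level $0$ is called *light* for $B$. A cell $I$ of level $s\ge1$ is light for $B$ if its parent is light and $\nu_B(I)\le a_s$. If $I$ is light and of level $s$, then $|S_B(J)|\le a_s$ for every interval $J\subset I$. Thus
$$1\{I_s(t)\text{ light}\}\,(S_B(t)-S_B(\pi_st))\to0\qquad(s\to\infty).$$
Taking successive differences of this expression, we find
$$\sum_BS_B(t)=\sum_BS_B(\pi_0t)+\sum_{s=0}^\infty\{f_s(t)+h_s(t)\}, \tag{16}$$
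where $f_s(1)=h_s(1)=0$ and, for $t<1$,
$$f_s(t)=\sum_B1\{I_s(t)\text{ light}\}\,(S_B(\pi_{s+1}t)-S_B(\pi_st)),$$
$$h_s(t)=\sum_B1\{I_s(t)\text{ light},\ I_{s+1}(t)\text{ not light}\}\,(S_B(t)-S_B(\pi_{s+1}t)).$$

*Step 2: application of Lemma 3.* Denote by $I^-$ the left half of a cell $I$, and by $\hat I$ its parent. Consider the three arrays
$$\xi_B^0(I)=\frac{S_B(I)}{2q}\qquad(I\text{ of level }0),$$
$$\xi_B^{1,s}(I)=1\{I\text{ light}\}\frac{S_B(I^-)}{2a_s}\qquad(I\text{ of level }s),$$
$$\xi_B^{2,s}(I)=1\{\hat I\text{ light},\ I\text{ not light}\}\frac{\nu_B(I)+|B|\mu(I)}{2a_s}\qquad(I\text{ of level }s+1).$$
Their sums over $B$ are denoted by $T^0$, $T^{1,s}$ and $T^{2,s}$. We count $\xi^0$ as belonging to $s=0$. Each array depends only on the block $B$, has entries bounded by $1$, and has $\ell^1$ norm at most $2^{s/2}$.

The moments are estimated by (15).

- The variable $\xi^0_B(I)$ is centered, with second moment at most $\gamma$.
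- The variable $\xi^{1,s}_B(I)$ has second moment at most $\gamma$. Since $ES_B(I^-)=0$ and $P(I\text{ not light})\le4s\gamma$, the Cauchy–Schwarz inequality gives $|E\xi_B^{1,s}(I)|\le\gamma\sqrt s$.
- The variable $\xi^{2,s}_B(I)$ vanishes outside an event of probability at most $4\gamma$.

In each case, the left side of (8) is at most $8m\gamma2^{2s/5}$. By (13), condition (8) therefore holds with
$$\rho_s=r2^{2s/5}.$$
Let $Z$ be the sum of the quantities $\sum_I(|T(I)|/\rho_s)1\{|T(I)|>\rho_s\}$ over all three kinds of arrays and all $s$. Lemma 3 gives
$$\begin{aligned}EZ&\le K\sum_{s\ge0}\Big\{2^s\ell^{-1}e^{-\rho_s/4}+r^{-3/2}2^{-3s/5}2^{s/2}nq^{-2}\varepsilon(q)\Big\}\\&\le K\big\{\ell^{-1}e^{-r/4}+r^{-3/2}nq^{-2}\varepsilon(q)\big\}.\end{aligned} \tag{17}$$

*Step 3: counting.* Suppose that a function $f$ vanishes at $1$ and at the left endpoint of each cell $I$ of some level, and that its total variation on $I$ is at most $V(I)$. For $y>0$, the number of disjoint intervals $(t,t']$ with $|f(t')-f(t)|>2y$ is then at most
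$$3\sum_I\frac{V(I)}y1\{V(I)>y\}. \tag{18}$$
Indeed, at most $V(I)/(2y)$ of them have both ends in $I$. Each of the others has an end at which $|f|>y$, and so contains an endpoint of a cell with $V(I)>y$. There are at most two such intervals for each cell.

We apply (18) with
$$y=2a_s\rho_s=2rq2^{-s/10}.$$
For $f_s$ we can take $V(I)=2a_s|T^{1,s}(I)|$, and for $h_s$ we can take $V(I)=2a_sT^{2,s}(I)$.

It remains to consider the first term on the right of (16). Its increment over an interval $J$ with $|J|\le\ell$ is either $0$ or $2qT^0(I)$, where $I$ is a cell of level $0$ whose right endpoint belongs to $J$.

Consequently, in any family of disjoint intervals of length at most $\ell$, all but at most $3Z$ satisfy
$$\Big|\sum_BS_B(J)\Big|\le2rq+8rq\sum_{s\ge0}2^{-s/10}\le122\,rq.$$
Combining the odd and the even blocks and using (17), we obtain (14). ∎

**3. Proof of Theorem 1.** (i) By (12), $v_\Psi(Y_n)=v_\Psi(S_n/\sqrt n)$. As in Taylor's argument for Brownian motion [16], we shall separate long intervals from short ones.

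Let $i^*$ be the largest integer with $2^{i^*}\le\sqrt n$. For $0\le i\le i^*$ put
$$\theta_i=2^i/\sqrt n,\qquad r_i=8L(\theta_i),\qquad y_i=250\,r_i\theta_i.$$
Let $\ell_i$ be the largest power of $2$ with $\Lambda\ell_i\le\min(1/2,\ r_i\theta_i^2/16)$. On $(0,1]$ the function $\theta^2L(\theta)$ is bounded, and $L(\theta)\le KL(4000\,\theta L(\theta))$. Hence
$$r_i\theta_i^2\le K\ell_i,\qquad r_i\le KL(2y_i),\qquad\Psi(2y_i)\le Kr_i\theta_i^2. \tag{19}$$
Let $\mathcal N_i$ be the count of Lemma 4 for $q=2^i$, $r=r_i$ and $\ell=\ell_i$.

Take any partition of $[0,1]$ into intervals $J$, and write $z_J=|S_n(J)|/\sqrt n$. The total variation of $S_n$ is $2n$, so $\sum z_J\le2\sqrt n$. If $z_J\le y_0$, then by (19)
$$\Psi(z_J)\le z_Jy_0/L(y_0)\le Kz_J/\sqrt n.$$
These intervals therefore contribute at most $K$ to $\sum\Psi(z_J)$.

To each remaining $J$ assign the largest $i\le i^*$ with $y_i<z_J$. If $i<i^*$, then $z_J\le y_{i+1}\le2y_i$. If $i=i^*$, then $\Psi(z_J)\le1\le r_i\theta_i^2$. In both cases $\Psi(z_J)\le Kr_i\theta_i^2$.

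If $|J|>\ell_i$, this bound is at most $K|J|$ by (19), and all such intervals together contribute at most $K$. At most $\mathcal N_i$ intervals are assigned to $i$ and have $|J|\le\ell_i$. Since the partition was arbitrary,
$$v_\Psi(Y_n)\le K+K\sum_{i=0}^{i^*}r_i\theta_i^2\mathcal N_i.$$
By (14) and (19),
$$r_i\theta_i^2E\mathcal N_i\le K\{e^{-2L(\theta_i)}+\varepsilon(2^i)\}\le K\{(1+i^*-i)^{-2}+\varepsilon(2^i)\}.$$
Now (i) follows from (6).

(ii) The terms of (4) with $k\ne0$ are bounded by $\alpha(|k|)$, so the series converges absolutely. For a bounded, centered, stationary sequence with $\sum\alpha(n)<\infty$, the sums divided by $\sqrt n$ converge in law to a centered, possibly degenerate, normal variable whose variance is the sum of the covariances ([8], Theorem 18.5.4). With the Cramér–Wold device, this gives the convergence of the finite-dimensional distributions.

To prove tightness, fix $0<\eta<1$ and $r\ge4$, and put $\theta=\eta/(250r)$. Let $\ell$ be the largest power of $2$ with $\Lambda\ell\le r\theta^2/64$. For large $n$, let $q$ be the power of $2$ in $(\theta\sqrt n/2,\ \theta\sqrt n]$. Then (13) holds, $nq^{-2}$ is bounded in $n$, and $\varepsilon(q)\to0$ by (6). Lemma 4 gives
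$$\limsup_{n\to\infty}P\Big(\sup_{|J|\le\ell}|S_n(J)|>\eta\sqrt n\Big)\le K\eta^{-2}re^{-r/4}.$$
The right side tends to $0$ as $r\to\infty$. By (12) and the uniform continuity of $H$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}P\Big(\sup_{|t-s|\le\delta}|Y_n(t)-Y_n(s)|>\eta\Big)=0.$$
Also $Y_n(0)=0$ a.s. By Theorem 15.5 of [1], $\{Y_n\}$ is tight and its limit has continuous paths.

Skorokhod's representation theorem now provides copies with $Y_n'\to Y'$ a.s. in $D[0,1]$. The convergence is uniform because $Y'$ is continuous. The functional $v_\Psi$ is lower semicontinuous under pointwise convergence, so Fatou's lemma and (i) give $Ev_\Psi(Y)\le K$.

(iii) Put $R_n=\lambda(Y_n'-Y')$. From (2),
$$\Psi(x+y)\le K\{\Psi(x)+\Psi(y)\}. \tag{20}$$
Hence $Ev_\Psi(R_n)$ is bounded in $n$ for each fixed $\lambda$. Moreover,
$$v_\Phi(R_n)\le v_\Psi(R_n)\sup_{0<x\le2\|R_n\|}\frac{\Phi(x)}{\Psi(x)}.$$
The last factor tends to $0$ a.s. This proves (5). ∎

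**4. Sharpness of the conditions.** Part (a) below is a consequence of Taylor's theorem. Part (b) is in the spirit of the known counterexamples to the scalar central limit theorem (cf. Bradley [2]), and we give a short direct construction.

**Theorem 2.** (a) *Let the $x_j$ be independent with continuous $F$. There is a constant $c>0$ such that, for any copies of $Y_n$ and $Y$ on a common probability space,*
$$\liminf_{n\to\infty}v_\Psi(Y_n'-Y')\ge c\quad\text{a.s.}$$
*Thus (5) fails for every gauge with $\liminf_{x\to0}\Phi(x)/\Psi(x)>0$.*

(b) *Let $a(n)>0$ be nonincreasing, with $\sum a(n)=\infty$. There is a strictly stationary s.m. sequence with uniform marginals and $\alpha(n)\le a(n)$ for all $n\ge1$, for which $Y_n(1/2)$ is not bounded in probability.*

**Proof.** (a) Here $Y'$ is a Brownian bridge. Adjoin an independent standard normal variable $\zeta$, so that $W(t)=Y'(t)+t\zeta$ is a Brownian motion. Let $v^0(f)$ be the limit, as $\delta\to0$, of the supremum defining $v_\Psi(f)$ restricted to partitions of mesh less than $\delta$. Taylor's theorem [16] states that $v^0(W)=2$ a.s.

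The function $k_n(t)=Y_n'(t)+t\zeta$ is linear apart from $n$ jumps of size $n^{-1/2}$. Therefore $v^0(k_n)=n\Psi(n^{-1/2})\to0$. By (20),
$$2=v^0(W)\le K\{v_\Psi(Y'-Y_n')+v^0(k_n)\},$$
which proves the first assertion. The second follows because $\Psi$ is bounded, so that such a gauge dominates a positive multiple of $\Psi$ on $[0,\infty)$.

(b) Replace $a(n)$ by $\min(a(n),1/(2n))$. By Cauchy's condensation test the series still diverges. Put $\delta_j=a(2^j)-a(2^{j+1})$ for $j\ge0$. Then
$$\sum\delta_j\le1/2,\qquad\sum2^j\delta_j=\infty.$$

Take three independent i.i.d. sequences $\{D_i\}$, $\{\zeta_i\}$ and $\{V_i\}$. Here $\zeta_i$ is uniform on $\{0,1\}$, $V_i$ is uniform on $(0,1)$, and $D_i=2^j$ with probability $2^{-j}\delta_j$, the remaining mass being at $0$. Thus $ED_0\le1/2$ and $ED_0^2=\infty$.

Say that $i$ *covers* the integer $t$ if $i\le t<i+D_i$. Let $\kappa(t)$ be the largest $i$ covering $t$, with $\kappa(t)=t$ if there is none. Define
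$$x_t=(\zeta_{\kappa(t)}+V_t)/2.$$
This sequence is stationary and has uniform marginals.

The variables $x_t$, $t\le0$, depend only on the three sequences at indices $\le0$. The variables $x_t$, $t\ge n$, coincide with functions of the three sequences at indices $\ge1$, unless some $i\le0$ covers $n$. Hence
$$\alpha(n)\le E(D_0-n)^+\le\sum_{2^j>n}\delta_j\le a(n).$$

Let $N_i$ be the number of $t$ with $\kappa(t)=i$, and let $N_{i,n}$ be the number of these in $[1,n]$. A time covered by $i$ is covered by a later index with conditional probability at most $ED_0\le1/2$. So $E(N_i\mid D_i)\ge D_i/2$, and $EN_i^2=\infty$. For each $M$,
$$\sum_iN_{i,n}^2\ge\sum_{1\le i\le n-M}N_i^21\{D_i\le M\}.$$
The ergodic theorem therefore gives $n^{-1}\sum_iN_{i,n}^2\to\infty$ a.s.

Finally, $\sqrt n\,Y_n(1/2)=\sum_i(1/2-\zeta_i)N_{i,n}$. Given $\{D_i\}$, this is a sum with independent symmetric signs. By the Paley–Zygmund inequality, its modulus is at least $\frac14(\sum_iN_{i,n}^2)^{1/2}$ with conditional probability at least $3/16$. This proves (b). ∎

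**5. The $p$-variation.** We first extend to s.m. sequences the bounds in probability which Dudley [6] and Qian [12] obtained for independent variables.

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$v_p(Y_n)=\begin{cases}O_P(1)&\text{if }p>2,\\ O_P(\log\log n)&\text{if }p=2,\\ O_P(n^{1-p/2})&\text{if }1\le p<2.\end{cases}$$

These orders cannot be lowered. For $p<2$ the jumps alone give $v_p(Y_n)\ge n^{1-p/2}$, and for $p=2$ the order is exact in the independent case [12].

**Proof.** By Theorem 1(ii), $M_n=\max(1,2\|Y_n\|)$ is bounded in probability. For $p>2$ and $x\le M_n$, we have $x^p\le C_pM_n^p\Psi(x)$ with a constant $C_p$, and Theorem 1(i) applies.

For $p=2$, the increments smaller than $n^{-1/2}$ contribute at most $2$, since $Y_n$ has total variation $2\sqrt n$. The other increments satisfy $x^2\le M_n^2L(n^{-1/2})\Psi(x)$, and Theorem 1(i) applies again.

Let $p<2$, and take $\theta_i$ and $i^*$ as in Section 3. Apply Lemma 4 with $q=2^i$, $r=4$, and $\ell$ the largest power of $2$ with $\Lambda\ell\le\theta_i^2/4$. At most $1/\ell$ disjoint intervals are longer than $\ell$. So the largest number $\mathcal N_i'$ of disjoint intervals on which $Y_n$ has an increment of modulus greater than $1000\theta_i$ satisfies $E\mathcal N_i'\le K\theta_i^{-2}$. Now
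$$v_p(Y_n)\le2\sqrt n\,(1000\theta_0)^{p-1}+\sum_{i<i^*}(2000\theta_i)^p\mathcal N_i'+M_n^p\mathcal N_{i^*}'.$$
Since $\sum_i\theta_i^{p-2}=O(n^{1-p/2})$, the assertion follows. ∎

Let $\mathcal F_p$ be the class of functions $f$ on $[0,1]$ with $\|f\|\le1$ and $v_p(f)\le1$. For such $f$ we have, as a Lebesgue–Stieltjes integral,
$$\int f\,dY_n=n^{-1/2}\sum_{i=1}^n\{f(x_i^*)-Ef(x_i^*)\}.$$

**Theorem 4.** *Under the assumptions of Theorem 1, let $1\le p<2$. Almost surely, the Riemann–Stieltjes integral $\int f\,dY'$ exists for all $f\in\mathcal F_p$. These integrals form a centered Gaussian process, and*
$$\sup_{f\in\mathcal F_p}\Big|\int f\,dY_n'-\int f\,dY'\Big|\to0\quad\text{in outer probability.}$$
(cf. [6] for independent variables, and Corollary 2 in [13] for $p=1$ and $\alpha(n)=O(n^{-1-\delta})$.)

**Proof.** Choose $p'>2$ with $1/p+1/p'>1$. We use the following results of Young [19]. If $g(0)=g(1)$, then for every partition and all tags $\tau_j\in[t_{j-1},t_j]$,
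$$\Big|\sum_jf(\tau_j)\{g(t_j)-g(t_{j-1})\}\Big|\le C_{p,p'}\,v_p(f)^{1/p}v_{p'}(g)^{1/p'}. \tag{21}$$
If in addition $g$ is continuous and both variations are finite, these sums converge to $\int f\,dg$ as the mesh tends to $0$.

By Theorem 1(ii), $v_{p'}(Y')<\infty$ a.s. So the integrals $\int f\,dY'$ exist, and they are limits of jointly Gaussian centered sums.

Now apply (21) to $g=Y_n'-Y'$. Use partitions of mesh tending to $0$ in which each jump point of $Y_n'$ is the tag of the interval $(t_{j-1},t_j]$ containing it. Since $f$ is Riemann integrable, the sums for $Y_n'$ converge to $\int f\,dY_n'$. The supremum in the theorem is therefore at most $C_{p,p'}v_{p'}(Y_n'-Y')^{1/p'}$, which tends to $0$ in probability by (5). ∎
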